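# Exact controllability of an expanding network of strings from one fixed endpoint, for generic speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave equation on a finite connected network of strings without loops, with one Dirichlet control at a fixed endpoint and all other endpoints clamped. At rest, such a network is exactly controllable only if it is a path. We let every uncontrolled string lengthen, its moving endpoints having constant speed below the characteristic speed. For every such network and all initial lengths, we prove exact controllability in finite time for all speeds outside a proper algebraic set. The control time is at least twice the total initial length. For rationally independent lengths, it tends to this value as the speeds tend to zero outside the exceptional set. If the uncontrolled strings share one speed, approximate and exact controllability in large time are equivalent. Expansion cannot be replaced by generic motion: on a tree with two shrinking strings, exact controllability fails almost everywhere in an open set of parameters. Finally, we obtain exact Stackelberg controllability, at any cost of the follower, when the leader acts during an initial interval longer than the control time.

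## 1. Introduction

In hierarchical control a *leader* chooses a control first, and a *follower* answers by minimizing a cost of its own. J.-L. Lions [11] introduced this strategy of Stackelberg for the wave equation; see also Araruna, Fernández-Cara and da Silva [2]. De Jesus [8] carried it over to a string occupying $(0,1+kt)$, $0<k<1$, with both players at the fixed endpoint. He proved approximate controllability in large time.

For one string, the motion of the far endpoint only delays the control. Exact controllability from the fixed endpoint is proved by Cui, Jiang and Wang [5], and the sharp time is $2/(1-k)$; see Sengouga [15]. We ask what the same motion does when the fixed endpoint has to control many strings.

For networks at rest the answer is classical. A tree is exactly controllable from all its ends but one (Schmidt [13]). A cycle, or a second clamped end, prevents exact controllability for all lengths and all times. See Avdonin and Ivanov [3], Dáger and Zuazua [6] and, for internal controls, Ammari, Duca, Joly and Le Balc'h [1]. With one control, a generic tree of total length $L$ is controllable in time $2L$ only in smaller spaces, which depend on small divisors [6]. Criteria for the underlying difference equations with constant delays are given in [4].

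The closest earlier result with a moving boundary is due to Haak and Hoang [7]. Under hypotheses on the motion, they observe two strings, one fixed and one moving, through the sum of the forces at a common endpoint.

Our results concern networks without loops, with any number of cycles and clamped ends. The motion is the uniform one of [8].

- If all uncontrolled strings lengthen, one control gives exact controllability, for all initial lengths and all speeds outside a proper algebraic set (Theorem 4.1).
- The control time is then at least $2L$. For rationally independent lengths it tends to $2L$ as these speeds tend to zero (Theorem 5.1). At speed zero it is infinite, unless the network is a path.
- For a common positive speed, approximate controllability in some time implies exact controllability in some time, and one determinant decides both (Theorem 6.1).
- If some strings shrink, exact controllability can fail on a set of parameters of positive measure (Theorem 7.1).
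- A leader who acts from time $0$ for longer than the control time reaches every target exactly, at any cost of the follower (Theorem 8.1).

The main proof has two steps. An algebraic elimination shows that an unobserved wave satisfies a difference equation with constant shifts. This equation continues the wave into the past, beyond the times at which the strings had length zero. There the Doppler effect makes the network a strict contraction, so the wave vanishes.

Several tools are borrowed. Elimination with translation operators comes from [6], and the scattering form of the equations is that of quantum graphs [9]. The continuation is that of mean-periodic functions [14]. The box counts follow Tamari's argument for the Ore condition [16], and the lower bound on the time is a dimension count in the manner of Landau [10].

### 1.1. Organization of the paper

Section 2 states the problem and reduces it to a delay system. Section 3 treats the follower. Sections 4 and 5 prove exact controllability and estimate the control time. Section 6 deals with a common speed, Section 7 with shrinking strings, and Section 8 with the leader.

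## 2. Problem formulation

Let $G$ be a finite connected graph with edge set $E$ and no *loop*, that is, no edge joining a vertex to itself. Cycles, parallel edges and vertices of degree two are allowed. Vertices of degree one are *ends*, and the others are *junctions*. We assume that there is at least one junction, and an end $o$ which carries the control. The edge of $o$ is $e_0$.

An edge is *outer* if it contains an end, and *inner* otherwise. It has an initial length $\ell_e>0$. We put $\ell_0=\ell_{e_0}$ and $L=\sum_e\ell_e$. At time $t$ the edge $e$ is the interval
$$(0,\ell_e+k_et)\ \text{ if $e$ is outer},\qquad(-k_et,\ell_e+k_et)\ \text{ if $e$ is inner}.$$
The junction of an outer edge is at $x=0$. Except in Section 7, we assume
$$k_{e_0}=0,\qquad 0<k_e<1\quad(e\ne e_0).\tag{2.1}$$

A *port* $h$ is a pair formed by an edge and one of its junctions. Let $N$ be the number of ports and $h_0$ the port of $e_0$. A quantity attached to an edge is also indexed by its ports. Let $\partial_\nu$ be the outward derivative on an edge. The outward speed of the endpoint at $h$ is $\kappa_h=k_h$ on inner edges and $\kappa_h=0$ on outer edges.

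On the union $\widehat Q$ of the space-time domains of the edges, $0<t<T$, consider
$$\left|\begin{array}{l}
u''-u_{xx}=0\ \text{ in }\widehat Q,\\
u\text{ is continuous and }\sum_h(\partial_\nu u+\kappa_hu')=0\ \text{ at each junction},\\
u=w\text{ at }o,\qquad u=0\text{ at the other ends},\\
u(0)=u_0,\quad u'(0)=u_1.
\end{array}\right.\tag{2.2}$$
The sum runs over the ports of the junction. This is the form of Kirchhoff's law given by Hamilton's principle. For a star only the clamped ends move, and each uncontrolled string is the string of [8].

Let $H_t$ be the $L^2$ space of the network at time $t$. Let $V_t$ consist of the continuous, edgewise $H^1$ functions that vanish at all ends. A *free wave* is a solution $\phi$ of (2.2) with $w=0$ and data in $V_0\times H_0$.

**The delay system.** On each edge, $\phi=\Phi(t-x)+\Psi(t+x)$. At a port $h$, one of these waves leaves the junction and the other arrives. Let $f_h(t)$ and $g_h(t)$ be the respective time derivatives of their values at that endpoint. Then the time derivative of the junction value is $f_h+g_h$, and $\partial_\nu\phi+\kappa_h\phi'=f_h-g_h$. At a junction of degree $r$, the conditions in (2.2) become
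$$f_h=\frac2r\sum_{h'}g_{h'}-g_h.\tag{2.3}$$

Put $d_e=\ell_e$ for inner edges and $d_e=2\ell_e$ for outer edges, so that $\sum_hd_h=2L$. Define
$$q_e=\frac{1-k_e}{1+k_e},\quad a_e=\frac{1+q_e}{2}\,d_e,\quad\theta_e(t)=q_et-a_e,\quad X_ev=q_e\,v\circ\theta_e.$$
Let $\bar h$ be the other port of an inner edge, and let $\bar h=h$ on an outer edge. Following the characteristics gives $g_h=X_hf_{\bar h}$ on inner edges and $g_h=-X_hf_h$ on outer edges. Hence
$$f=SXf\quad(t>0),\qquad X=\operatorname{diag}(X_h).\tag{2.4}$$
The matrix $S$ is orthogonal, being the product of the reflections (2.3) and a signed permutation.

The initial data enter through the *history*, that is, the functions $f_h$ on $(-a_h,0)$. Let $\|f\|_0$ be its $L^2$ norm. Up to affine changes of variable and nonzero factors, the history consists of the functions $\phi'(0)\pm\phi_x(0)$. So $V_0\times H_0$ is isomorphic to a closed subspace of histories of finite codimension. We call these histories *admissible*.

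We write $y=f_{h_0}=cf$, where $c$ is a coordinate row. Then
$$\partial_\nu\phi(o,t)=-2y(t-\ell_0).$$

Solving by steps, $f=SXf+r$ has a unique solution for each history and each $r\in L^2(0,T)^N$, and
$$\|f\|_{L^2(0,T)}\le C\big(\|f\|_0+\|r\|_{L^2(0,T)}\big).\tag{2.5}$$
Equation (2.4) can also be solved backwards by steps, since $X_hf_h=(S^Tf)_h$. For $t_1>0$ this gives
$$\|f\|_0\le C\|f\|_{L^2(t_1,t_1')},\qquad t_1'=\max_h\theta_h^{-1}(t_1).\tag{2.6}$$
In particular, free waves evolve by isomorphisms $V_0\times H_0\to V_t\times H_t$.

For $w\in L^2(0,T)$ and $(u_0,u_1)\in H_0\times V_0'$, the state $(u,u')(t)\in H_t\times V_t'$ is defined by transposition. For all free waves,
$$\Big[\langle u',\phi\rangle-(u,\phi')\Big]_0^t=-\int_0^tw\,\partial_\nu\phi(o,s)\,ds.\tag{2.7}$$
The network is *exactly* (*approximately*) *controllable* in time $T$ if the final states fill (are dense in) $H_T\times V_T'$. By the usual duality [12], exact controllability is equivalent to
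$$\|f\|_0\le C\|y\|_{L^2(-\ell_0,T-\ell_0)}\tag{2.8}$$
for all solutions of (2.4) with admissible history. Approximate controllability means that, among these solutions, the right side vanishes only for $f=0$. Let $T_*(k)\in[0,\infty]$ be the infimum of the times for which (2.8) holds.

**The two players.** Let $\Sigma_1=(0,T_1)$ with $T_1\le T$, and let $\Sigma_2\subset(0,T)$ be measurable. The two sets may overlap or be disjoint. We take $w=w_1+w_2$, with $w_i\in L^2(\Sigma_i)$ extended by zero. Given $\sigma>0$ and $\widetilde u_2\in L^2(\widehat Q)$, the costs are
$$J_2(w_1,w_2)=\frac12\iint_{\widehat Q}(u-\widetilde u_2)^2+\frac\sigma2\int_{\Sigma_2}w_2^2,\qquad J(w_1)=\frac12\int_{\Sigma_1}w_1^2.$$

- **Problem 1.** Given $w_1$, find the minimizer $w_2=\mathfrak F(w_1)$ of $J_2$.
- **Problem 2.** Decide when $T_*(k)$ is finite and estimate it. Then minimize $J$ among the leaders for which $w_1+\mathfrak F(w_1)$ reaches a given final state.

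## 3. Nash equilibrium

Let $\mathcal Mw\in L^2(\widehat Q)$ be the solution of (2.2) with zero initial data. By Green's formula, $\mathcal M^*F=-\partial_\nu p(o,\cdot)$. Here $p''-p_{xx}=F$, $p(T)=p'(T)=0$, and $p$ satisfies the homogeneous vertex conditions. Let $\chi$ be the indicator of $\Sigma_2$.

The cost $J_2$ is strictly convex and coercive in $w_2$, and its Euler equation is
$$\sigma w_2+\chi\mathcal M^*(u-\widetilde u_2)=0.$$
The operator $\chi\mathcal M^*\mathcal M$ has the same nonzero spectrum as $\mathcal M\chi\mathcal M^*\ge0$. So $B=(I+\sigma^{-1}\chi\mathcal M^*\mathcal M)^{-1}$ is bounded on $L^2(0,T)$. This proves the following counterpart of [8, Theorem 3.1].

**Theorem 3.1.** *For each $w_1$ there is a unique equilibrium $w_2=\mathfrak F(w_1)$. It equals $\sigma^{-1}\chi\,\partial_\nu p(o,\cdot)$, where $p$ corresponds to $F=u-\widetilde u_2$. Moreover $w_1+\mathfrak F(w_1)=Bw_1+w^0$, with $w^0$ independent of $w_1$.*

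## 4. On the exact controllability

Divide the uncontrolled edges into groups $E_1,\dots,E_m$, the edges of $E_j$ having the same speed $k_j$. We require that
$$d_e\ne d_{e'}\quad\text{for distinct edges $e,e'$ of the same group.}\tag{4.1}$$
With one edge per group, (4.1) holds for all lengths. Write $k=(k_1,\dots,k_m)$ and $|k|=\max_jk_j$.

**Theorem 4.1.** *Fix $G$, the initial lengths and a grouping that satisfies (4.1). There are a nonzero real polynomial $\Pi$ and a number $T_0$ such that*
$$k\in(0,1)^m,\quad\Pi(k)\ne0\quad\Longrightarrow\quad T_*(k)<\infty.$$
*If in addition $|k|\le1/2$, then $T_*(k)\le T_0$.*

In particular, if the $d_e$, $e\neq e_0$, are distinct, then all common speeds in $(0,1)$ but finitely many give exact controllability.

**Remark 4.1.** Exceptional speeds do occur. Two clamped strings with the same junction, length and speed carry antisymmetric waves that are never observed.

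### 4.1. Continuation into the past

Let $\tau_bv(t)=v(t-b)$. Let $\mathcal D$ be the ring of finite real combinations of the $\tau_b$, $b\in\mathbb R$. It is a commutative integral domain. The *width* of $\rho\in\mathcal D\setminus\{0\}$ is the difference between its largest and smallest shifts.

Suppose that $\rho$ has smallest shift $0$ and width $b$. Solving by steps for the first or the last term of $\rho v$ gives two facts.

1. An $L^2$ function on an interval of length $b$ extends to a solution of $\rho v=0$ in $L^2_{\rm loc}(\mathbb R)$. If $b=0$, this solution is zero.
2. If $I\subset(t',t'')$ is an interval of length at least $b$, then
$$\|v\|_{L^2(t',t'')}\le C\big(\|v\|_{L^2(I)}+\|\rho v\|_{L^2(t'+b,t'')}\big).\tag{4.2}$$

Let $\mathcal U$ be the operator $SX$ with $X_{h_0}$ replaced by $0$. For a solution of (2.4) and $t>0$, the vector $(f-\mathcal Uf)(t)$ is $y(t-2\ell_0)$ times a fixed unit vector.

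**Proposition 4.2.** *Suppose that there are $\rho\in\mathcal D\setminus\{0\}$, $t_1>0$, and finitely many vectors $b_i$ and increasing affine maps $\beta_i$ with $\beta_i(t_1)\ge0$, such that every solution of (2.4) satisfies*
$$\rho f(t)=\sum_ib_i\,y(\beta_i(t))\qquad(t>t_1).\tag{4.3}$$
*Then (2.8) holds for some $T$.*

**Proof.** Multiplying by a translation and increasing $t_1$, we may assume that the smallest shift of $\rho$ is $0$. Let $b$ be its width. Let $\rho_e$ be obtained by dividing the shifts of $\rho$ by $q_e$, so that $\rho_eX_e=X_e\rho$. Let $b^\sharp$ be the width of $\rho^\sharp=\rho\prod_{e\ne e_0}\rho_e$. With $t_1'$ as in (2.6), put
$$t_2=t_1'+b^\sharp+1,\qquad T=\ell_0+\max\{t_2,\max_i\beta_i(t_2)\},\tag{4.4}$$
and let $Y=\|y\|_{L^2(-\ell_0,T-\ell_0)}$.

Let $\tilde f$ solve $\rho\tilde f=0$ on $\mathbb R$ and agree with $f$ on $(t_1,t_1+b)$. By (4.2) and (4.3),
$$\|f-\tilde f\|_{L^2(t_1,t_2)}\le CY.\tag{4.5}$$
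Every $\theta_h$ maps $(t_1',t_2)$ into $(t_1,t_2)$. Hence $\tilde r=\tilde f-\mathcal U\tilde f$ satisfies $\|\tilde r\|_{L^2(t_1',t_2)}\le CY$. Also $\rho^\sharp\tilde r=0$ on $\mathbb R$. By (4.2) for $\rho^\sharp$, we get $\|\tilde r\|_{L^2(I)}\le C_IY$ on every bounded interval $I$.

Take $I=(-A,t_2)$ with $A=\max_{e\ne e_0}a_e/(1-q_e)$. For $e\ne e_0$ we have $\theta_e(I)\subset I$, and therefore
$$\|X_ev\|_{L^2(I)}^2=q_e\|v\|_{L^2(\theta_e(I))}^2\le q_e\|v\|^2_{L^2(I)}.$$
Since $S$ is orthogonal,
$$\Big(1-\max_{e\ne e_0}\sqrt{q_e}\Big)\|\tilde f\|_{L^2(I)}\le\|\tilde r\|_{L^2(I)}\le CY.$$
By (2.1) the first factor is positive. Now (4.5) and (2.6) give (2.8). ∎

### 4.2. Elimination

Let $P_e$ be the coordinate projection on the ports of $e$.

**Lemma 4.3.** *The rows $cSP_{e_r}\cdots SP_{e_1}$, with $r\ge0$ and $e_i\in E$, span $\mathbb R^N$.*

**Proof.** Call a port *good* if its coordinate row lies in the span. The port $h_0=\bar h_0$ is good.

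The entry $S_{hh'}$ vanishes unless $h$ and $\bar h'$ have the same junction. As there is no loop, row $h$ of $SP_e$ has at most one nonzero entry. So if $h$ is good and $S_{hh'}\ne0$, then $h'$ is good. A block triangular orthogonal matrix is block diagonal. Thus, when $S_{hh'}\ne0$, the port $h$ is good if and only if $h'$ is.

For distinct ports $h,h'$ of one junction, (2.3) gives $S_{h\bar h'}\ne0$ and $S_{h'\bar h}\ne0$. Hence if $h,\bar h$ are good, so are $h',\bar h'$. Since $G$ is connected, all ports are good. ∎

In the rest of this section only, put $e_0$ in the group $E_1$ and give it a fictitious value $d_{e_0}>0$, different from all the other $d_e$. Then (4.1) still holds. Let $X'$ be the operator $X$ built with this value and with the speed $k_1$ on $e_0$. It differs from $X$ only in the entry $h_0$.

Take independent real variables $s_n$, $n\in\mathbb Z^m$. Let $\mathcal R$ be the ring of finite real combinations of the functions $e^{\alpha\cdot s}$, where $\alpha=(\alpha_n)$ is real and finitely supported. Let $K$ be its field of fractions. Put
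$$D=\operatorname{diag}(d_h),\qquad U(s_n)=e^{s_nD}Se^{s_nD},\qquad P^j=\sum_{e\in E_j}P_e.$$
Let $1_j$ be the unit vectors of $\mathbb Z^m$. For any family $x=(x_n)_{n\in\mathbb Z^m}$ in $K^N$, define
$$\hat x_n=\sum_jP^jx_{n+1_j},\qquad(\mathcal Ex)_n=x_n-U(s_n)\hat x_n.$$
The map $x\mapsto\hat x$ is bijective, with inverse $x_n=\sum_jP^j\hat x_{n-1_j}$. Call $x$ *invisible* if $cx_n=0$ for all $n$. Inequalities between multi-indices are componentwise.

**Lemma 4.4.** *If $\mathcal Ex=0$ and $x$ is invisible, then $x_0=0$.*

**Proof.** *Step 1. If $\mathcal Ex=0$ and $(cx_n)$ is supported in $\{n\le0\}$ or in $\{n\ge0\}$, then $x$ is invisible.*

On the box $\{0,\dots,M-1\}^m$, a solution is a linear function of its values on the rest of $\{0,\dots,M\}^m$. These values have $N((M+1)^m-M^m)$ components, which is less than $M^m$ for large $M$. So there is a nontrivial finite relation $\sum_np_n\,cx_n=0$, with $p_n\in K$, valid for all solutions. Shifting the indices of the variables is an automorphism of $K$. Hence every translate of the support of $p$ is the support of such a relation.

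A nonempty subset of $\{n\le0\}$ has a lexicographically largest point. Suppose that $n^*$ is this point for the support of $(cx_n)$. Choose the relation whose support has $n^*$ as its lexicographically smallest point. It gives $cx_{n^*}=0$, a contradiction. The other case is symmetric.

*Step 2. Point sources.* For $\xi\in K^N$ consider
$$(\mathcal Ex)_0=\xi,\qquad(\mathcal Ex)_n=0\quad(n\ne0).\tag{4.6}$$
There is a solution $x^-$ supported in $\{n\le0\}$, defined recursively by $x^-_0=\xi$ and $x_n^-=U(s_n)\hat x_n^-$ for $n\neq0$. There is also a solution $x^+$, with $x^+$ and $\hat x^+$ supported in $\{n\ge0\}$. It is defined by $\hat x_0^+=-U(s_0)^{-1}\xi$ and $\hat x_n^+=U(s_n)^{-1}x_n^+$ for $n\ne0$.

Let $Z\subset K^N$ be the subspace of those $\xi$ for which (4.6) has an invisible solution $x$. Step 1, applied to $x^\pm-x$, shows that
$$\xi\in Z\iff x^-\text{ is invisible}\iff x^+\text{ is invisible}.$$
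The second condition is a linear system for $\xi$ whose coefficients involve only the $s_n$ with $n\le0$, $n\ne0$. The third involves only the $s_n$ with $n\ge0$. These sets of variables are disjoint, and the reduced echelon basis of $Z$ is unique. So this basis consists of constant vectors.

*Step 3. $Z=\{0\}$.* Let $\xi\in Z\cap\mathbb R^N$. To a word $(e_1,\dots,e_r)$, with $e_i\in E_{j_i}$, attach the points $n_i=-(1_{j_1}+\dots+1_{j_i})$. Put $e_{r+1}=e_0$. Then $cx_n^-$ is the sum, over the words with $n_r=n$, of
$$\exp\Big(\sum_{i=1}^r(d_{e_i}+d_{e_{i+1}})s_{n_i}\Big)\;cSP_{e_r}\cdots SP_{e_1}\xi.$$
The exponential determines the points $n_i$, hence the groups $j_i$. It also determines $d_{e_r},\dots,d_{e_1}$ in turn. By (4.1), it determines the word. Distinct exponentials are linearly independent over $\mathbb R$, so every coefficient vanishes. Lemma 4.3 gives $\xi=0$.

*Step 4.* Let $x$ be invisible with $\mathcal Ex=0$. Then $\partial x/\partial s_0$ is invisible and solves (4.6) with
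$$\xi=U'(s_0)\hat x_0=e^{s_0D}S\,(S^TDS+D)\,e^{s_0D}\hat x_0.$$
By Step 3, $\xi=0$. The matrix $S^TDS+D$ is positive definite. Hence $\hat x_0=0$ and $x_0=0$. ∎

**Proof of Theorem 4.1.** A linear form in finitely many unknowns that vanishes on all solutions of a linear system is a finite combination of the equations. Apply this to Lemma 4.4 and clear denominators. We obtain $R\in\mathcal R\setminus\{0\}$ and a finite identity
$$Rx_0=\sum_n\big(A_n(\mathcal Ex)_n+B_n\,cx_n\big),\tag{4.7}$$
where the matrices $A_n$ and the columns $B_n$ have entries in $\mathcal R$. It is an identity between coefficients, so it holds for unknowns in any $\mathcal R$-module. It does not depend on $k$.

Write $q_j=(1-k_j)/(1+k_j)$ and $q^n=\prod_jq_j^{n_j}$. Let $\mathcal R$ act on $L^2_{\rm loc}(\mathbb R)$ by
$$e^{\alpha\cdot s}\mapsto\tau_{b(\alpha)},\qquad b(\alpha)=\tfrac12\sum_n\alpha_nq^{-n}.$$
Let $\rho\in\mathcal D$ be the image of $R$. For distinct exponents $\alpha,\alpha'$ of $R$, the difference $b(\alpha)-b(\alpha')$ is a nonzero rational function of $k$. Let $\Pi$ be the product of the numerators of these differences. If $\Pi(k)\ne0$, no terms of $\rho$ cancel, so $\rho\ne0$.

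Put $v^{[n]}(t)=q^nv(q^nt)$. For a port $h$ of the group $E_j$ we have $a_hq^{-n-1_j}=\frac12d_h(q^{-n}+q^{-n-1_j})$. Therefore
$$(X_h'v)^{[n]}=e^{d_h(s_n+s_{n+1_j})}\,v^{[n+1_j]}.$$
Let $f$ solve (2.4), extended by zero before its history. Put $r=f-SX'f$ and $x_n=e^{s_nD}f^{[n]}$. The last formula gives $(\mathcal Ex)_n=e^{s_nD}r^{[n]}$. For $t>0$, the function $r=S(X-X')f$ involves only $y$. So (4.7), multiplied by $e^{-s_0D}$, is an identity of the form (4.3) once $t_1$ is large. Proposition 4.2 gives $T_*(k)<\infty$.

The shifts and affine maps used here come from a finite list independent of $k$. Their coefficients are continuous on $[0,1/2]^m$, and their slopes are positive there. Hence $t_1$ and the time (4.4) can be bounded uniformly for $|k|\le1/2$. ∎

## 5. On the control time

**Theorem 5.1.**

*(i) For all lengths and all speeds satisfying (2.1), $T_*(k)\ge2L$.*

*(ii) Let the lengths $\ell_e$, $e\in E$, be rationally independent. For any grouping, with $\Pi$ as in Theorem 4.1,*
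$$T_*(k)\to2L\quad\text{as }k\to0,\quad k\in(0,1)^m,\ \Pi(k)\ne0.$$

*(iii) For almost all lengths, $T_*(k)\le2L+C|k|^{1/(2|E|)}$ for all small $k$ as in (ii).*

For a common speed, the condition $\Pi(k)\ne0$ holds for all small $k>0$.

**Proof of (i).** Let $T<2L$. Describe the data by the $2|E|$ functions $\phi'(0)\pm\phi_x(0)$. Let $\mathcal P_\lambda$ be the space of admissible data for which these functions are, on each edge, trigonometric polynomials of period $\ell_e$ and frequency at most $\lambda$. Then $\dim\mathcal P_\lambda=2L\lambda/\pi+O(1)$.

Trace the characteristics back to $t=0$. The observation interval splits into finitely many intervals $I_i$, independent of the data. On each of them, $y$ is a fixed finite combination of the $2|E|$ functions composed with affine maps. By (2.1), these maps have slopes of modulus at most $1$. So for data of norm one in $\mathcal P_\lambda$, the function $y$ agrees on $I_i$ with a trigonometric sum of frequencies at most $\lambda$. The sum of the moduli of its coefficients is $O(\sqrt\lambda)$.

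Fix $\eta>0$ with $(1+\eta)^2T<2L$. Multiply this trigonometric sum by a fixed smooth cutoff, equal to $1$ on $I_i$ and supported in an open interval of length $(1+\eta)|I_i|$. Expand the product in a Fourier series on that interval and discard the frequencies above $(1+\eta)\lambda$. The error tends to zero as $\lambda\to\infty$, because the Fourier transform of the cutoff decays rapidly.

Thus on $\mathcal P_\lambda$ the observation is within $o(1)$ of an operator of rank at most $(1+\eta)^2T\lambda/\pi+O(1)$. For large $\lambda$ this operator has a kernel, and (2.8) fails. ∎

For the upper bounds we show that the observation during a time slightly above $2L$ determines the observation during a longer time.

**Lemma 5.2.** *Let the lengths be rationally independent and fix $T'>2L+2$. For $0<\varepsilon<1$ there is $k_\varepsilon>0$ such that, for $|k|\le k_\varepsilon$, all solutions of (2.4) satisfy*
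$$\|y\|_{L^2(-\ell_0,T'-\ell_0)}\le C_{k,\varepsilon}\|y\|_{L^2(-\ell_0,\,2L+2\varepsilon-\ell_0)}.$$
*For almost all lengths one can take $k_\varepsilon=c_0\varepsilon^{2|E|}$, with $c_0>0$.*

**Proof.** For $\gamma\in\mathbb Z^E$ put $q^\gamma=\prod_eq_e^{\gamma_e}$, $d\cdot\gamma=\sum_ed_e\gamma_e$, and
$$\Theta_\gamma(t)=q^\gamma t-d\cdot\gamma,\qquad f_\gamma=q^\gamma f\circ\Theta_\gamma.$$
Let $1_h$ be the unit vector of the edge of $h$. Wherever $\Theta_\gamma(t)>0$, equation (2.4) reads
$$f_\gamma=S\big(\tau_{\eta_{h,\gamma}}f_{h,\gamma+1_h}\big)_h,\qquad\eta_{h,\gamma}=\frac{(q_h-1)\,d\cdot\gamma+a_h-d_h}{q^{\gamma+1_h}}.\tag{5.1}$$

For $t_0\in(0,d_{e_0})$ let $\lambda(\gamma)=t_0-d\cdot\gamma$. Fix an integer $M_0>1+(2L+1)/\min_ed_e$, and define
$$\mathcal A=\{\gamma:\ |\gamma_e|\le M\ (e\ne e_0),\ -\ell_0<\lambda(\gamma)<2L+\varepsilon-\ell_0\},$$
$$\mathcal B=\{(h,\gamma):\ |\gamma_e|\le M+M_0\ (e\ne e_0),\ -d_h<\lambda(\gamma)\le0\}.$$
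The coordinate $\gamma_{e_0}$ is unrestricted. So the integrals of $|\mathcal A|$ and $|\mathcal B|$ over $t_0$ are, respectively,
$$(2L+\varepsilon)(2M+1)^{|E|-1}\quad\text{and}\quad2L\,(2M+2M_0+1)^{|E|-1}.$$
We can therefore fix an integer $M$, with $1\le M\le C/\varepsilon$, and a point $t_0$, such that $|\mathcal A|>|\mathcal B|$. Note that $|\mathcal B|\le CM^{|E|-1}$ and that all indices involved have $|\gamma|\le CM$.

Put $\delta=|k|M^{|E|}$ and assume $\delta\le1$. The constants in $O(\delta)$ below depend only on the network, its lengths and $T'$.

Start from $cf_\gamma$, $\gamma\in\mathcal A$, and apply (5.1) to every term whose index has $\lambda>0$. After at most $M_0$ rounds, $cf_\gamma$ is a combination of the $f_{h,\gamma'}$ with $(h,\gamma')\in\mathcal B$. The coefficients lie in $\mathcal D$ and have shifts $O(|k|)$. Since $|\mathcal A|>|\mathcal B|$, the rows of this coefficient matrix are dependent over the domain $\mathcal D$. Cramer's rule gives a relation
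$$\sum_{\gamma\in\mathcal A}p_\gamma\,cf_\gamma(t)=0,\tag{5.2}$$
in which the $p_\gamma$ are zero or signed minors, and are not all zero. Their shifts are $O(\delta)$. Every use of (5.1) is valid for $t\ge t_0+\varepsilon/2$, provided $\delta/\varepsilon$ is small enough.

Let $\mu$ be the least value of $|d\cdot(\gamma-\gamma')|$ over distinct $\gamma,\gamma'\in\mathcal A$. It is positive by rational independence. Let $\gamma^*$ maximize $\lambda$ among the indices with $p_\gamma\ne0$, and let $\eta^*$ be the smallest shift of $p_{\gamma^*}$. Put $s=\Theta_{\gamma^*}(t-\eta^*)$ and solve (5.2) for the corresponding term:
$$y(s)=\sum_ic_i\,y(\beta_i(s)),\qquad2L+2\varepsilon-\ell_0\le s\le T'-\ell_0.\tag{5.3}$$
In this range $t=t_0+s-\lambda(\gamma^*)+O(\delta)\ge t_0+\varepsilon/2$, as required.

A term that comes from the index $\gamma$ has
$$\beta_i(s)=s-\lambda(\gamma^*)+\lambda(\gamma)+O(\delta)>-\ell_0.$$
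If $\gamma\ne\gamma^*$ and $\delta/\mu$ is small enough, then $\beta_i(s)\le s-\mu/2$. If $\gamma=\gamma^*$, then $s-\beta_i(s)$ is a positive constant. So (5.3) is a delay equation whose delays are bounded below. Solving it by steps gives the estimate.

We needed only that $\delta$ be less than a small constant times $\min(\varepsilon,\mu)$. By the Borel–Cantelli lemma, almost all lengths satisfy $|d\cdot\gamma|\ge c_1|\gamma|^{-|E|}$ for some $c_1>0$ and all $\gamma\ne0$. Then $\mu\ge c_2M^{-|E|}$, and $|k|\le c_0\varepsilon^{2|E|}$ suffices. ∎

**Proof of (ii) and (iii).** Rational independence implies (4.1). By Theorem 4.1, inequality (2.8) holds in a fixed time $T'$ whenever $|k|\le1/2$ and $\Pi(k)\ne0$. Lemma 5.2 then gives $T_*(k)\le2L+2\varepsilon$ if also $|k|\le k_\varepsilon$. Together with (i), this proves both claims. ∎

## 6. On the approximate controllability

Suppose that all uncontrolled strings have the same speed $k\in(0,1)$, and let $q=(1-k)/(1+k)$. The lengths are arbitrary, and (4.1) is not assumed. Let $D_n$ be the diagonal matrix with entries $\tau_{q^na_h}$ for $h\ne h_0$ and $0$ for $h_0$. Define rows over $\mathcal D$, and their determinant, by
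$$c_0=c,\qquad c_n=cSD_{n-1}\cdots SD_0,\qquad\Delta_k=\det(c_0,\dots,c_{N-1}).$$

**Theorem 6.1.** *For a common speed $k\in(0,1)$ the following are equivalent:*

*(a) the network is exactly controllable in some time;*

*(b) it is approximately controllable in some time;*

*(c) $\Delta_k\ne0$.*

**Proof.** Clearly (a) implies (b). Put $\Lambda v(t)=qv(qt)$. Then $\mathcal U=\Lambda SD_0$ and $\tau_b\Lambda=\Lambda\tau_{qb}$, so $c\,\mathcal U^n=\Lambda^nc_n$.

Assume (c). Let $f$ solve (2.4), extended by zero, and let $r=f-\mathcal Uf$. Then
$$\Lambda^nc_nf=y-\sum_{i<n}c\,\mathcal U^ir,$$
and $r$ involves only $y$ for $t>0$. Cramer's rule gives (4.3) with $\rho=\Delta_k$. Proposition 4.2 gives (a).

Assume now $\Delta_k=0$. Then some $c_j$, $j<N$, is a combination of the preceding rows over the field of fractions of $\mathcal D$. We have $c_{n+1}=\iota(c_n)SD_0$, where $\iota$ is the automorphism $\tau_b\mapsto\tau_{qb}$. By induction, all $c_n$ lie in the span of $c_0,\dots,c_{j-1}$. So there is a nonzero column $p\in\mathcal D^N$ with $c_np=0$ for all $n$. We may assume that its largest shift is $0$.

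Choose $\eta>0$ smaller than all $a_h$ and all gaps between distinct shifts of $p$. For $v\in L^2(-\eta,0)$, extended by zero, put
$$f=\sum_{n\ge0}\mathcal U^npv.$$
The series converges in $L^2(\mathbb R)^N$, since $\|\mathcal U\|\le\sqrt q$. We have $cf=0$, and $f-\mathcal Uf=pv$ vanishes for $t>0$. So $f$ solves (2.4) with $y\equiv0$.

To see that there are many such solutions, complexify and take $v=e^{i\omega t}$ on $(-\eta,0)$. Let $I=(0,\max_ha_h/q)$. The norm of $\mathcal Upv$ in $L^2(I)$ is a positive constant independent of $\omega$. The term $\mathcal U^npv$ is $e^{iq^n\omega t}$ times a step function whose steps and bound do not depend on $\omega$. By the Riemann–Lebesgue lemma, the terms with $n\ne1$ become orthogonal to $\mathcal Upv$ as $\omega\to\infty$. Hence $\|f\|_{L^2(I)}$ stays bounded below, while $v$ tends weakly to zero.

The bounded map $v\mapsto f|_I$ therefore has infinite rank. So the histories with $y\equiv0$ form an infinite-dimensional space, which contains a nonzero admissible history. Thus (b) fails. ∎

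## 7. On networks with shrinking strings

We now allow $k_e\in(-1,1)$ for $e\ne e_0$, and consider times $T$ up to which all lengths stay positive. The reduction (2.4), the estimate (2.5) and the criterion (2.8) remain valid.

Let $G$ be the following tree with seven edges. The edge $e_0$ joins $o$ to a junction $v$. Two inner edges join $v$ to junctions $v_1$ and $v_2$, each of which carries two clamped outer edges.

**Theorem 7.1.** *For this tree there is a nonempty open set $\mathcal O\subset(-1,1)^6$, with $0$ in its closure, on which four speeds are positive and two are negative, with the following property. For almost every $(\ell,k)\in(0,\infty)^7\times\mathcal O$, the network is not exactly controllable in any such time $T$.*

**Proof.** We first find numbers $z_e$ of modulus one and a vector $x\in\mathbb C^N\setminus\{0\}$ with
$$x=S\operatorname{diag}(q_hz_h)\,x,\qquad cx=0.\tag{7.1}$$
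Thus we solve the junction equations with each $X_e$ replaced by the number $q_ez_e$.

Consider the branch at $v_1$ and clamp it at $v$. Its three edges return waves to $v_1$ according to $g_j=-\zeta_jf_j$. Here $\zeta_j=(q_ez_e)^2$ for the inner edge and $\zeta_j=q_ez_e$ for the outer ones. The choice $f_j=1/(1-\zeta_j)$ satisfies the conditions at $v_1$ if
$$\sum_{j=1}^3\frac{1+\zeta_j}{1-\zeta_j}=0.\tag{7.2}$$

Write $|\zeta_j|=e^{-\mu_j}$, so that $\mu_j$ has the sign of the speed. As the phase varies, the $j$-th term describes the circle of centre $\coth\mu_j$ and radius $1/|\sinh\mu_j|$. If the three radii satisfy the strict triangle inequalities, the sum describes a full disc, whose radius is the sum of the radii.

For $(\mu_1,\mu_2,\mu_3)=(\mu,\mu,-\mu)$, $\mu>0$, this disc has centre $\coth\mu$ and radius $3/\sinh\mu$. It contains $0$ in its interior when $\cosh\mu<3$. So (7.2) is solvable on an open set of speeds that accumulates at $0$. Let $\mathcal O$ be the product of two such sets, one for each branch.

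Each branch sends a nonzero wave to $v$. Scale the two solutions so that these waves are opposite, and put zero on $e_0$. By (2.3), both waves are then reflected as at a clamped end, and nothing enters $e_0$. This proves (7.1).

For almost every $(\ell,k)$, the numbers $q^na_e$, with $n\in\mathbb Z^6$ and $e\ne e_0$, are rationally independent. Indeed, each nontrivial relation defines the zero set of a nonzero analytic function. Put
$$F(t)=x\sum_{n\in\{1,\dots,M\}^6}e^{i\omega q^nt}.$$
By Kronecker's theorem, we can let $\omega\to\infty$ so that $e^{-i\omega q^na_e}\to z_e$ for all these $n$ and $e$. Now
$$X_ee^{i\omega q^nt}=q_e\,e^{-i\omega q^na_e}\,e^{i\omega q^{n+1_e}t}.$$
By (7.1), the terms of $F-SXF$ cancel in the limit, except for $O(M^5)$ indices at the boundary of the box. The exponentials are asymptotically orthogonal. Therefore, with $C_1>0$,
$$\|F\|_0^2\to C_1M^6,\qquad\limsup\|F-SXF\|_{L^2(0,T)}^2\le CM^5.$$

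Let $f$ solve (2.4) with the history of $F$. Since $cF=0$, estimate (2.5) applied to $f-F$ shows that the squared norm of $y$ is at most $CM^5$ in the limit. The histories tend weakly to zero, so they can be made admissible by a correction that tends to zero in norm. As $M$ is arbitrary, (2.8) fails. ∎

## 8. Optimality system for the leader

We return to assumption (2.1).

**Theorem 8.1.** *Let $T_*(k)<T_1\le T$, let $\Sigma_2\subset(0,T)$ be measurable, and let $\sigma>0$. For all initial data, all $\widetilde u_2$ and every $(u^0,u^1)\in H_T\times V_T'$, there is $w_1\in L^2(\Sigma_1)$ such that $w_1+\mathfrak F(w_1)$ drives (2.2) to $(u^0,u^1)$. The leader of least cost is $w_1=\partial_\nu\varphi(o,\cdot)|_{\Sigma_1}$, where $(\varphi,\psi,u,p)$ is the unique solution of*
$$\left|\begin{array}{l}
\varphi''-\varphi_{xx}=\psi,\qquad\psi''-\psi_{xx}=0\quad\text{in }\widehat Q,\\
p''-p_{xx}=u-\widetilde u_2,\qquad u''-u_{xx}=0\quad\text{in }\widehat Q,\\
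\varphi=p=0,\quad\psi=\sigma^{-1}\chi\,\partial_\nu\varphi,\quad u=1_{\Sigma_1}\partial_\nu\varphi+\sigma^{-1}\chi\,\partial_\nu p\quad\text{at }o,\\
\psi(0)=\psi'(0)=0,\qquad p(T)=p'(T)=0,\\
(u,u')(0)=(u_0,u_1),\qquad(u,u')(T)=(u^0,u^1).
\end{array}\right.$$
*Here $\varphi,p$ have finite energy, $\psi,u$ are solutions by transposition, and all four satisfy the homogeneous conditions at the other vertices.*

**Proof.** For a free wave $\phi$ put $z=B^*\partial_\nu\phi(o,\cdot)$. By (2.7) and Theorem 3.1, the leader contributes $-\int_{\Sigma_1}w_1z$ to the pairing of the final state with $\phi$. The equation for $z$ is
$$z=\partial_\nu\phi(o,\cdot)-\sigma^{-1}\mathcal M^*\mathcal M\chi z.$$
It says that $z=\partial_\nu\varphi(o,\cdot)$, where $\varphi$ has the final data of $\phi$ and the source $\psi=\sigma^{-1}\mathcal M\chi z$. We claim that
$$\|(\varphi,\varphi')(T)\|_{V_T\times H_T}\le C\|z\|_{L^2(0,T_1)}.\tag{8.1}$$

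Let $\phi_0$ be the free wave with the *initial* data of $\varphi$. Then $z=\partial_\nu\phi_0(o,\cdot)+\mathcal Vz$. Here $\mathcal Vz$ is the normal derivative at $o$ of the wave with zero initial data and source $\sigma^{-1}\mathcal M\chi z$.

The operator $\mathcal V$ is bounded and causal. Its compression to an interval of length $\delta$ has norm at most $C\delta$. Indeed, $\mathcal M$ is bounded from $L^2$ into $L^\infty(H_t)$, and by Duhamel's formula the normal derivative is bounded by the $L^1(H_t)$ norm of the source. Solving on successive short intervals shows that $I-\mathcal V$ is invertible on $L^2(0,T)$.

By causality, $\|\partial_\nu\phi_0(o,\cdot)\|_{L^2(0,T_1)}\le C\|z\|_{L^2(0,T_1)}$. By (2.8) in time $T_1$, the same bound holds for the initial data of $\varphi$. It then holds for $z=(I-\mathcal V)^{-1}\partial_\nu\phi_0(o,\cdot)$ on $(0,T)$, hence for $\psi$, and hence for the final data of $\varphi$. This proves (8.1).

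By (8.1) and the Lax–Milgram lemma, there is exactly one $\phi$ for which $w_1=z|_{\Sigma_1}$ reaches $(u^0,u^1)$. This control is orthogonal to the difference of any two leaders that reach the target, so it has the least norm. Together with Theorem 3.1, this gives the stated system and its uniqueness. ∎

**Remark 8.1.** Some questions are not settled here. We do not know the limit of $T_*(k)$ for rationally dependent lengths, and we have not estimated the cost of the control as $k\to0$. Proposition 4.2 uses the growth of every uncontrolled string, so networks in which some of these strings stay at rest are not covered.
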